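\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,parskip,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{question}{Question}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{algo}{Algorithm}
\newcommand{\E}{\mathbb{E}}
\newcommand{\id}{\mathbf{1}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\dist}{dist}

\title{A noise dichotomy for dequantizing quantum machine learning\\ with random Fourier features}
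\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Random Fourier features (RFF) can dequantize a parameterized quantum circuit whose spectrum is suitably concentrated, and Sweke et al.\ asked whether hardware noise forces such concentration. We determine exactly which noise on Pauli encoding gates does so. We consider regression with bounded labels and observables and $d$ independent features. Each feature is uploaded a constant number of times, and each upload is followed by a fixed noise channel. The rest of the circuit is arbitrary and may be noiseless. If the Kraus operators of the noise satisfy one of two linear-algebraic conditions, then RFF regression with one explicit frequency distribution comes within $\epsilon$ of the best model of \emph{every} such architecture, at cost $d^{O(\log(2/\epsilon))}$. This covers depolarizing noise and amplitude damping at any constant rate. If both conditions fail, then two uploads give circuits on uniform binary inputs which a linear model can only match with $2^{d^{\Omega(1)}}$ label-independent features. At fixed accuracy, the same criterion separates polynomial from superpolynomial cost for arbitrary encoding channels on finite alphabets. It differs from both the criterion for Heisenberg scaling in metrology and the criterion for perfect channel discrimination.
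\end{abstract}

\section{Introduction}

In variational quantum machine learning (QML), classical data are written into the gates of a \emph{parameterized quantum circuit} (PQC), often several times, and the remaining gates are trained. The resulting models are trigonometric polynomials~\cite{SSM}. This suggests \emph{dequantizing} them by classical regression with \emph{random Fourier features} (RFF)~\cite{RR,Landman}. Sweke et al.~\cite{Sweke} showed that this works if the spectrum of the optimal PQC model is concentrated and aligned with a distribution from which one can sample. Similar conditions are now known for classification and for quantum kernels~\cite{Sahebi}.

These conditions refer to the optimal model, and so they are hard to check. They can also fail, as there are trainable noiseless PQCs which cannot be dequantized under cryptographic assumptions~\cite{GilFuster}. Ref.~\cite{Sweke} therefore asked whether realistic \emph{noise} concentrates the spectrum by itself.

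Partial answers are available. Noisy circuits can be simulated on average over independently random gates, for Pauli noise~\cite{Fontana,Shao} and for non-unital noise~\cite{Mele,Martinez}. A trained circuit is not random, however, and re-uploaded angles are not independent. Ref.~\cite{Schuster} treats worst-case circuits with depolarizing noise throughout, on average over an input state which is loaded once. Ref.~\cite{Lu} studies the suppression of high frequencies by noise on rotation gates. Closest to our upper bounds is Ref.~\cite{Liao}, which constructs Fourier surrogates for circuits of Clifford gates and rotations under Pauli noise, with independent uniform angles. For repeated angles, its guarantees are efficient only for very strong noise or a narrow input range.

In this work we allow any noise channel, and we ask for a guarantee against all architectures with a bounded number of uploads. The difficulty is that such an architecture may entangle the encoding gates, use them adaptively, and correct errors between them. We show the following, for bounded labels and observables.
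\begin{enumerate}
\item For Pauli encodings there is a dichotomy, decided by a linear-algebraic test on the noise. If the test is passed, one RFF algorithm dequantizes all architectures on all problems with independent features. The cost is polynomial at constant accuracy and quasi-polynomial at inverse polynomial accuracy. If the test is failed, two uploads and noiseless processing suffice to defeat every label-independent feature map of size $2^{d^{o(1)}}$ (Theorems~\ref{thm:pauli} and~\ref{thm:hard}).
\item For features from a finite alphabet, the dichotomy at constant accuracy holds for \emph{arbitrary} encoding channels. For binary features, the upper bound also holds under a weak dependence condition (Theorem~\ref{thm:general}).
\item If the generator of a Pauli rotation lies in the span of the products $K^\dagger K'$ of Kraus operators, the noisy gate can be implemented \emph{exactly} from non-orthogonal program states. Every re-uploading circuit then reduces to one measurement of a product state (Lemma~\ref{lem:program}).
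\end{enumerate}

Several ideas come from earlier work. Observables of product states are known to have low-degree approximations under product distributions~\cite{HCP,Chen}. We obtain the version that we need by tensorizing maximal correlation~\cite{Witsenhausen,Beigi}. Simulation of a channel by a program state, and the orthogonality argument in Lemma~\ref{lem:influence}, have infinitesimal counterparts in quantum metrology~\cite{KD,DM}. Our lower bound uses two primitives from the work of Duan, Feng and Ying on channel discrimination~\cite{DFY}, one of which goes back to Ref.~\cite{CJW}. The extension to dependent features uses a theorem of Ref.~\cite{CGMV}.

Section~\ref{s:setting} fixes the setting, and Section~\ref{s:potential} introduces the criterion. Section~\ref{s:results} states the results and the lemmas behind them. Sections~\ref{s:discussion} and~\ref{s:future} discuss consequences and open problems. The longer proofs are in the appendices.

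\section{Setting and preliminaries}\label{s:setting}

\subsection{Statistical learning framework}

A regression problem is a distribution of pairs $(x,y)\in\cA^d\times[-1,1]$, with $d\geq2$. The alphabet $\cA$ is either $[0,2\pi)$ or a finite set, which we identify with $\{2\pi i/N: 0\le i<N\}$. We write $\mu$ for the law of $x$ and $R(f)=\E(y-f(x))^2$ for the true risk. Norms and inner products of functions are those of $L^2(\mu)$. For operators, $\|\cdot\|$ is the operator norm and $\|\cdot\|_p$ is the Schatten norm.

If $\mu=\mu_1\times\dots\times\mu_d$, every bounded $f$ has an orthogonal Efron--Stein decomposition~\cite{OD}
\begin{equation}\label{eq:ES}
f=\sum_{S\subseteq[d]}f_S,\qquad f_S=\sum_{S'\subseteq S}(-1)^{|S\setminus S'|}\int f\prod_{j\notin S'}\mathrm{d}\mu_j(x_j).
\end{equation}
We write $f^{\le k}=\sum_{|S|\le k}f_S$ and $f^{>k}=f-f^{\le k}$.

\subsection{Noisy PQC models}

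An \emph{encoding gate} is a family of quantum channels $(\cE_a)_{a\in\cA}$ between fixed finite-dimensional systems. It does not depend on $d$. Our main example is the \emph{noisy Pauli rotation}
\begin{equation}\label{eq:gate}
\cE_a(\rho)=\cN\big(e^{-iaQ/2}\rho\, e^{iaQ/2}\big),\qquad a\in[0,2\pi),
\end{equation}
where $Q$ is a Pauli word on a register of qubits and $\cN$ is any channel on that register.

\begin{definition}[Models with $L$ uploads]
Consider a circuit which starts in a fixed state and applies $\cE_{x_j}$ at most $L$ times for each $j\in[d]$, in any fixed order. In between it applies arbitrary channels which do not depend on $x$. It ends by measuring an observable $O$ with $\|O\|\le1$. We denote by $\cF_L$ the set of all expectation values $f(x)$ of such circuits.
\end{definition}

The intermediate channels may use ancillas, randomness, measurements and feed-forward, with no bound on width or depth. Thus $\cF_L$ contains the model class of every PQC architecture with at most $L$ uploads through the given gate, whether its trainable gates are noisy or not.

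The \emph{Kraus span} $\cK_a$ is the linear span of the Kraus operators of $\cE_a$. If $V_a$ is a Stinespring isometry of $\cE_a$, then $\cK_a$ consists of the operators $(\id\otimes\bra{e})V_a$, where $e$ ranges over the environment.

\subsection{Random Fourier features}

Put $\Omega=\{-L,\dots,L\}$ for Pauli rotations, and $\Omega=\{0,\dots,N-1\}$ for finite alphabets. Every $f\in\cF_L$ is a linear combination of the functions $e^{i\langle\omega,x\rangle}$ with $\omega\in\Omega^d$.

\begin{algo}[RFF regression with sparse frequencies]\label{alg}
Given $k\in\mathbb{N}$ and $\epsilon,\delta\in(0,1)$, set
\[
\eta=\frac{\epsilon}{16},\quad C=4(9|\Omega|d^3)^k,\quad \lambda=\frac{\delta\eta}{3C},\quad M=\Big\lceil\frac{6C}{\delta\eta^2}\Big\rceil,\quad n=\Big\lceil\frac{27}{\delta\lambda^2\eta^2}\Big\rceil .
\]
\begin{enumerate}
\item Sample $\omega_1,\dots,\omega_M\in\Omega^d$. Each entry is independently set to $0$ with probability $1-1/d$, and is otherwise drawn uniformly from $\Omega$. Sample uniform phases $\gamma_1,\dots,\gamma_M\in[0,2\pi)$.
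\item Form the feature map $\phi_M(x)=\sqrt{2/M}\,\big(\cos(\langle\omega_i,x\rangle+\gamma_i)\big)_{i\le M}$.
\item Draw $n$ examples. Output $\hat f=\langle\hat v,\phi_M\rangle$, where $\hat v$ minimizes the empirical risk plus $\lambda|v|^2$.
\end{enumerate}
\end{algo}

The cost is $(|\Omega|d)^{O(k)}\,\mathrm{poly}(1/\epsilon,1/\delta)$. We say that the algorithm \emph{succeeds} if, with probability at least $1-\delta$,
\[
R(\hat f)\le\inf_{f\in\cF_L}R(f)+\epsilon .
\]
The frequency distribution is product-induced in the sense of Ref.~\cite{Sweke}. It avoids the obstruction found there for such distributions because its factors depend on $d$.

\section{Potential of noise for dequantizing variational QML}\label{s:potential}

Ref.~\cite{Sweke} phrases its question in terms of the reproducing kernel Hilbert space (RKHS) norm of the noisy models. This norm can remain exponential. Rotate $d$ qubits from $\ket0$ about the $X$ axis, apply depolarizing noise of rate $p<1/2$, and measure the product of controlled-$Z$ operators on $d/2$ disjoint pairs. Each pair contributes a factor $(1+c_1+c_2-c_1c_2)/2$, with $c_j=(1-p)\cos x_j$. The Fourier coefficients of the model therefore have $\ell^1$ norm $((2-p)^2/2)^{d/2}$. By Cauchy--Schwarz, this is a lower bound on the RKHS norm for every re-weighted PQC kernel.

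For regression, however, it suffices to \emph{approximate} the model by a function of small norm. We therefore ask the question operationally.

\begin{question}[Noise-induced dequantization]\label{q}
For which encoding gates can RFF regression match all of $\cF_L$, on all problems with independent features, at cost $\mathrm{poly}(d)$ for every fixed $L$ and $\epsilon$?
\end{question}

The answer is given by the following notion.

\begin{definition}[Confusable channels]\label{def:conf}
Two channels with Kraus spans $\cK$ and $\cK'$ are \emph{confusable} if at least one of the following holds.
\begin{enumerate}
\item[(i)] $\id\in\spn\{K^\dagger K':K\in\cK,\ K'\in\cK'\}$.
\item[(ii)] No nonzero vector is annihilated by all operators in $\cK\cap\cK'$.
\end{enumerate}
We say that $\cN$ \emph{obscures} $Q$ if the channels $\cE_0$ and $\cE_\pi$ of Eq.~\eqref{eq:gate} are confusable.
\end{definition}

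Let $\cK$ be the Kraus span of $\cN$. For the pair $\cE_0,\cE_\pi$, condition (ii) concerns the space $\cK\cap\cK Q$, and condition (i) reads $Q\in\spn\{K^\dagger K':K,K'\in\cK\}$. The latter holds exactly when Heisenberg scaling is impossible for estimating $a$~\cite{ZJ}. If $V$ is a Stinespring isometry of $\cN$, it is equivalent to the existence of a Hermitian $X$ on the environment with
\begin{equation}\label{eq:X}
V^\dagger(\id\otimes X)V=Q .
\end{equation}
In that case we fix a number $g>1$ with $g\ge\|X\|$.

Noise of full Kraus rank, such as depolarizing noise, satisfies both conditions. In general, neither condition implies the other.

\begin{example}[Only (i)]
Amplitude damping of rate $p\in(0,1)$ has Kraus operators $K_0=\mathrm{diag}(1,\sqrt{1-p})$ and $K_1=\sqrt p\,\ket0\bra1$. Since $Z=\id-(2/p)K_1^\dagger K_1$, condition (i) holds for $Q=Z$, with $g=2/p-1$. The space $\cK\cap\cK Z$ is spanned by $K_1$, which annihilates $\ket0$.
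\end{example}

\begin{example}[Only (ii)]\label{ex:ii}
Let $Q=Z\otimes\id$ act on one qubit and two spectator qubits. Let $\Theta$ be a Hermitian operator on the spectators, with spectrum in $(0,\pi/2)$ and at least three distinct eigenvalues. Take the Kraus operators $\id\otimes\cos\Theta$ and $\ket b\bra b\otimes\sin\Theta$ for $b=0,1$. The invertible operator $\id\otimes\sin\Theta$ lies in $\cK\cap\cK Q$. Condition (i) would require $\id\in\spn\{\sin^2\Theta,\sin\Theta\cos\Theta\}$. This is a nontrivial equation of degree at most two for $\tan\Theta$, so it fails.
\end{example}

\begin{example}[Neither]\label{ex:neither}
Let $\cE_\pm$ measure a qubit and output only the outcome. Outcome $0$ has effect $\frac12\ket\pm\bra\pm$, outcome $1$ has effect $\frac12\ket1\bra1$, and the remaining outcome announces the sign $\pm$. The span in (i) is $\spn\{\ket+\bra-,\ket1\bra1\}$, and the intersection in (ii) annihilates $\ket0$. So the channels are not confusable. Yet no finite number of uses distinguishes them perfectly. Indeed, for every pure input, including ancillas, one of the outcomes $0,1$ has positive probability and leaves the same state under both channels.
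\end{example}

For a single qubit the criterion takes a simple form, proved in Appendix~\ref{app:rest}.

\begin{proposition}[Single-qubit noise]\label{prop:qubit}
A channel on one qubit fails to obscure $Z$ if and only if it maps some orthonormal basis, other than the eigenbasis of $Z$, to two orthogonal states.
\end{proposition}

\section{Efficiency guarantees and lower bounds for noisy PQCs}\label{s:results}

\subsection{The dichotomy}

\begin{theorem}[Noisy Pauli encodings]\label{thm:pauli}
Consider the gate of Eq.~\eqref{eq:gate}.
\begin{enumerate}
\item[(a)] Suppose that $\cN$ obscures $Q$. Then there is $\kappa=\kappa(\cN,Q,L)>0$ such that Algorithm~\ref{alg} with
\[
k=\big\lceil 2\kappa^{-1}\log(16/\epsilon)\big\rceil
\]
succeeds on every regression problem with independent features. Under condition (i) one can take $\kappa=g^{-4L}/4$. If in addition the inputs are uniform on $[0,2\pi)^d$, one can take $\kappa=1/(4Lg^2)$.
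\item[(b)] Otherwise, the lower bound of Theorem~\ref{thm:hard} holds for uniform inputs on $\{0,\pi\}^d$.
\end{enumerate}
\end{theorem}

\begin{theorem}[Arbitrary encodings of discrete features]\label{thm:general}
Consider any encoding gate on a finite alphabet.
\begin{enumerate}
\item[(a)] Suppose that all pairs $\cE_a,\cE_{a'}$ are confusable. Then there is a constant $\Lambda$, depending only on the gate, such that Algorithm~\ref{alg} with $k=\lceil512\Lambda^{2L}/\epsilon^2\rceil$ succeeds on every regression problem with independent features.

If the alphabet is binary, it also succeeds on every problem with $(\alpha,\beta)$-weakly dependent features, for some $k$ which depends only on the gate, $L$, $\epsilon$, $\alpha$ and $\beta$.
\item[(b)] Otherwise, the lower bound of Theorem~\ref{thm:hard} holds for uniform inputs on two of the letters.
\end{enumerate}
\end{theorem}

Here a distribution on binary features is \emph{$(\alpha,\beta)$-weakly dependent}, for $\alpha,\beta\in(0,1]$, if two conditions hold. First, each value of a feature has probability at least $\beta$ given the other features. Second, after conditioning on the values of any set of features, every function $h$ satisfies $\Var h\le\alpha^{-1}\sum_j\E\Var(h\,|\,x_{-j})$. The second requirement is the pinned Poincar\'e condition of Ref.~\cite{CGMV}, which covers many high-temperature Ising models.

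\begin{theorem}[Lower bound]\label{thm:hard}
Suppose that two channels $\cE_0,\cE_1$ of an encoding gate are not confusable, and let $x$ be uniform on $\{0,1\}^d$. Let $r$ be the largest odd integer with $r^{21}\le d$. Let $z(x)\in\{\pm1\}^r$ list the majorities of $r$ disjoint blocks of $r^{20}$ features. Then a circuit of size $\mathrm{poly}(d)$, with two uploads per feature and otherwise noiseless gates, outputs $z(x)$ with probability $1-O(1/r)$.

Consequently, for every random feature map with $M$ features which is chosen independently of the labels, there is a regression problem with these inputs such that $\inf_{f\in\cF_2}R(f)=O(1/r)$, while the best linear model has expected risk at least $1-M/2^r$.
\end{theorem}

Together these theorems answer Question~\ref{q} for Pauli rotations and for finite alphabets. By Example~\ref{ex:ii}, a gate can permit Heisenberg scaling and still be dequantized. By Example~\ref{ex:neither}, a gate can resist dequantization although its input can never be read with certainty.

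\subsection{From low-degree approximation to RFF}

Call a real function \emph{$k$-simple} if it is bounded by $(3d)^k$ on $\cA^d$ and uses only frequencies in $\Omega^d$ with at most $k$ nonzero entries. The next lemma is a standard sampling argument in the manner of Ref.~\cite{RR2}. It is proved in Appendix~\ref{app:rff}.

\begin{lemma}[RFF guarantee]\label{lem:rff}
If every $f\in\cF_L$ is within $\eta=\epsilon/16$ of a $k$-simple function in $L^2(\mu)$, then Algorithm~\ref{alg} succeeds.
\end{lemma}

For independent features, Eq.~\eqref{eq:ES} shows that $f_S$ is bounded by $2^{|S|}$ and has frequencies supported on $S$. Hence $f^{\le k}$ is $k$-simple, and it remains to bound $\|f^{>k}\|$. The two conditions of Definition~\ref{def:conf} do this by different mechanisms.

\subsection{Condition (i): noise makes the gate programmable}

Distinct unitary gates can be implemented exactly by a fixed device only from orthogonal program states~\cite{NC}. Noise satisfying (i) removes this restriction, however weak it is.

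\begin{lemma}[Exact programming]\label{lem:program}
Suppose that Eq.~\eqref{eq:X} holds. Let $q$ be the probability distribution on $\mathbb{Z}$ with $q(m)\propto\big(\frac{g-1}{g+1}\big)^{|m|}$, and put $\ket{\varphi_a}=\sum_m\sqrt{q(m)}\,e^{ima}\ket m$. There is a channel $\mathcal{R}$ such that $\cE_a(\rho)=\mathcal{R}(\rho\otimes\ket{\varphi_a}\bra{\varphi_a})$ for all $a$ and $\rho$. Moreover,
\begin{equation}\label{eq:overlap}
\langle\varphi_a|\varphi_{a'}\rangle=\frac{1}{1+(g^2-1)\sin^2((a-a')/2)}\ \ge\ g^{-2}.
\end{equation}
\end{lemma}

Exactness matters here, because any constant error per gate would accumulate over the $dL$ uploads. We can now prepare all program states at the start. Every $f\in\cF_L$ then takes the form
\begin{equation}\label{eq:product}
f(x)=\bra{\Phi(x)}O'\ket{\Phi(x)},\qquad \ket{\Phi(x)}=\bigotimes_{j=1}^d\ket{\varphi_{x_j}}^{\otimes L},\qquad\|O'\|\le1 .
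\end{equation}

\begin{lemma}[Spectral decay under (i)]\label{lem:tail1}
For independent features, every $f$ of the form~\eqref{eq:product} satisfies $\|f^{>k}\|^2\le e^{-\kappa k}$ with $\kappa=g^{-4L}/4$. For uniform inputs this holds with $\kappa=1/(4Lg^2)$.
\end{lemma}

Both lemmas are proved in Appendix~\ref{app:program}.

\subsection{Condition (ii): noise acts as a virtual erasure}

Under (ii), the gate has a branch which does not depend on the feature. The probability of this branch may depend on the quantum state, so the gate need not be a mixture in which the feature is erased at random. We nevertheless obtain such a mixture in the Heisenberg picture, by letting the observable become non-Hermitian while controlling its second moment.

\begin{lemma}[Spectral decay under (ii)]\label{lem:tail2}
If a noisy Pauli rotation satisfies (ii), then there is $\Lambda=\Lambda(\cN,Q)>1$ such that, for independent features, every $f\in\cF_L$ satisfies $\|f^{>k}\|^2\le e^{-\kappa k}$ with $\kappa=\Lambda^{-2L}$.
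\end{lemma}

Theorem~\ref{thm:pauli}(a) follows from Lemmas~\ref{lem:rff}--\ref{lem:tail2}, since the stated $k$ gives $e^{-\kappa k}\le\eta^2$.

For a general gate, some pairs of letters may satisfy (i) and others (ii). The following bound treats both at once, and holds for every input distribution.

\begin{lemma}[Bounded influence]\label{lem:influence}
If all pairs of channels of a gate on a finite alphabet are confusable, then there is a constant $\Lambda>1$, depending only on the gate, such that for every $\mu$ and every $f\in\cF_L$,
\[
\sum_{j=1}^d\E\Var(f\,|\,x_{-j})\le2\Lambda^{2L}.
\]
\end{lemma}

Lemmas~\ref{lem:tail2} and~\ref{lem:influence}, and Theorem~\ref{thm:general}(a), are proved in Appendix~\ref{app:erasure}.

\textbf{Summary:} For confusable channels and independent features, all noisy models concentrate on frequencies with few nonzero entries. This set does not depend on the architecture, so one sampling distribution is aligned with all of them.

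\subsection{Lower bounds for RFF efficiency}

The proof of Theorem~\ref{thm:hard}, in Appendix~\ref{app:hard}, uses one upload for each condition that fails. Because (ii) fails, the first upload produces one of two states whose supports intersect trivially, except on a rare heralded event. These states may be almost identical. Because (i) fails, the second upload turns their small difference into a small but \emph{exact} phase gate. Such phases add up coherently over a block of features and reveal its majority.

On the dequantizable side, the exponent is also of the right order.

\begin{proposition}[Optimality of the exponent]\label{prop:exponent}
For every noisy Pauli rotation which is not constant in $a$, there is $c>0$ with the following property. Let $0<\epsilon<1/4$, and let $k$ be an integer with $1\le k\le\min\{d,\,cL\log\frac1{4\epsilon}\}$. Suppose that linear regression with a label-independent random feature map attains expected risk at most $\inf_{\cF_L}R+\epsilon$ on all problems with uniform inputs on $[0,2\pi)^d$. Then the map has at least $\frac12\binom dk$ features.
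\end{proposition}

\textbf{Summary:} Fix a non-constant Pauli gate satisfying (i), and take uniform inputs. For small $\epsilon$ and $L\log(1/\epsilon)\le\sqrt d$, the number of features needed is $d^{\Theta(L\log(1/\epsilon))}$.

\section{Discussion and conclusions}\label{s:discussion}

The conditions of Ref.~\cite{Sweke} require knowledge of the optimal model. For noisy Pauli encodings of independent features, we have replaced them by a test on a single gate. The test is passed by all noise of full Kraus rank, and by all single-qubit noise on single-qubit rotations apart from the exceptions in Proposition~\ref{prop:qubit}. When it is passed and $L$ is constant, no choice of depth, width or error correction in the trainable part gives a superpolynomial advantage at constant accuracy. The classical algorithm never simulates the circuit and does not need to know it.

The results have clear limits. The exponent is large for weak noise, so the guarantee is asymptotic. The noise must affect the encoding gates themselves, which excludes data loaded through fault-tolerant logical gates. Some assumption on the inputs is needed, because data which repeat each bit $\Theta(\log d)$ times protect themselves against noise. Finally, the lower bounds use noiseless gates between the uploads. They show that encoding noise alone is insufficient, and they do not exclude dequantization by further noise elsewhere.

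\section{Future directions}\label{s:future}

\textbf{Dependence on the noise rate:} For amplitude damping and uniform inputs, our exponent scales as $L/p^2$, while the optimal quantum Fisher information of $L$ uses scales as $L/p$ for large $L$. Which of the two governs the exponential decay of the spectrum?

\textbf{General encodings of continuous features:} For non-Pauli gates, the constants attached to confusable pairs need not be uniform over the alphabet. We do not have a dichotomy in this case.

\textbf{Dependent features:} Lemma~\ref{lem:influence} holds for all distributions. It would be useful to obtain exponential spectral decay under weak dependence, in particular for continuous features.

\appendix

\section{Proof of Lemma~\ref{lem:rff}}\label{app:rff}

Choose $f\in\cF_L$ with $R(f)\le\inf_{\cF_L} R+\eta$, and a $k$-simple $u=\sum_\omega c_\omega e^{i\langle\omega,x\rangle}$ with $\|f-u\|\le\eta$. Parseval's identity for the uniform measure on $\cA^d$ gives $\sum|c_\omega|^2\le(3d)^{2k}$. Each frequency of $u$ is sampled with probability $p(\omega)\ge\frac14(|\Omega|d)^{-k}$. Put
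\[
b(\omega,\gamma)=\sqrt2\,|c_\omega|\cos(\gamma-\arg c_\omega)/p(\omega).
\]
As $u$ is real, $u(x)=\E_{\omega,\gamma}[b(\omega,\gamma)\sqrt2\cos(\langle\omega,x\rangle+\gamma)]$. Also $\E b^2=\sum|c_\omega|^2/p(\omega)\le C$.

Let $v_i=b(\omega_i,\gamma_i)/\sqrt M$ and $u_v=\langle v,\phi_M\rangle$. Then $\E|v|^2\le C$ and $\E\|u_v-u\|^2\le2C/M$. The vector $(\phi_M(x),y)$ has squared length at most $3$. Hence the Frobenius distance $\Xi$ between its empirical and true second moment matrices satisfies $\E\,\Xi^2\le9/n$. By Markov's inequality, with probability at least $1-\delta$,
\[
\lambda|v|^2\le\eta,\qquad\|u_v-u\|\le\eta,\qquad\Xi\le\lambda\eta .
\]
On this event, the empirical and true risks differ by at most $(1+1/\lambda)\Xi\le2\eta$ for all weight vectors of squared length at most $1/\lambda$. These include $v$, and also $\hat v$, by comparison with the zero vector. Therefore $R(\hat f)\le R(u_v)+5\eta$. Since $R(f)\le4$, we have $R(u_v)\le(\sqrt{R(f)}+2\eta)^2\le R(f)+9\eta$. The total excess risk is at most $15\eta<\epsilon$. \qed

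\section{Proofs of Lemmas~\ref{lem:program} and~\ref{lem:tail1}}\label{app:program}

\begin{proof}[Proof of Lemma~\ref{lem:program}]
Let $H=(\id+Q)/2$. This is a projector, and $e^{-iaH}$ equals $e^{-iaQ/2}$ up to a phase. Define operators on the environment by
\[
Y_m=\frac{q(m-1)+q(m)}2\,\id+\frac{q(m-1)-q(m)}2\,X .
\]
We have $|q(m-1)-q(m)|=(q(m-1)+q(m))/g$, so $Y_m\succeq0$. Also $\sum_mY_m=\id$, and Eq.~\eqref{eq:X} gives
\[
V^\dagger(\id\otimes Y_m)V=q(m-H).
\]
In words, the environment can measure $H$ with additive noise of law $q$. (This mirrors the simulation of private mechanisms by randomized response~\cite{KOV}.) Now set
\[
\tilde V_a=\sum_m e^{ima}\,(\id\otimes Y_m^{1/2})\,V e^{-iaH}\otimes\ket m .
\]
This is $Ve^{-iaH}$ followed by an isometry on the environment, so it is a Stinespring isometry of $\cE_a$. Moreover,
\[
\tilde V_a^\dagger\tilde V_{a'}=\sum_m q(m-H)\,e^{i(m-H)(a'-a)}=\langle\varphi_a|\varphi_{a'}\rangle\,\id .
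\]
Hence the map $\psi\otimes\varphi_a\mapsto\tilde V_a\psi$ preserves inner products. As $q>0$, the vectors $\varphi_a$ span a dense subspace of $\ell^2(\mathbb{Z})$, so the map extends to an isometry. Tracing out the enlarged environment gives $\mathcal{R}$. Summing the geometric series gives Eq.~\eqref{eq:overlap}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:tail1}]
Define $Ju=\int u(x)\ket{\Phi(x)}\,\mathrm{d}\mu(x)$ on $L^2(\mu)$, and let $G=J^\dagger J$. Then $G=\bigotimes_jG_j$, where $G_j$ has kernel $\langle\varphi_a|\varphi_{a'}\rangle^L$ on $L^2(\mu_j)$. Each $G_j$ is positive with trace one. Identify a bounded real function $h$ with its multiplication operator. Polar decomposition of $J$ and H\"older's inequality give
\begin{equation}\label{eq:holder}
\langle f,h\rangle=\Tr(O'JhJ^\dagger)\le\|G^{1/2}hG^{1/2}\|_1\le\|G^{1/4}hG^{1/4}\|_2=\langle h,Th\rangle^{1/2},
\end{equation}
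where $T$ is defined by $\langle h,Th'\rangle=\Tr(G^{1/2}hG^{1/2}h')$. Since $\Tr(Gh)=\int h\,\mathrm{d}\mu$, we have $\|G^{1/2}h\|_2=\|h\|$. Thus $T$ is a positive contraction which fixes the constants. Evaluating it on product functions shows that $T=\bigotimes_jT_j$, with $T_j$ defined in the same way from $G_j$.

Let $h$ be a bounded real function of $x_j$ with mean zero. From $\|G_j\|\le1$ we get $\|[G_j,h]\|_2\le2\|[G_j^{1/2},h]\|_2$. Therefore, by Eq.~\eqref{eq:overlap},
\begin{align*}
\|h\|^2-\langle h,T_jh\rangle=\tfrac12\|[G_j^{1/2},h]\|_2^2
&\ge\tfrac18\iint\langle\varphi_a|\varphi_{a'}\rangle^{2L}(h(a)-h(a'))^2\,\mathrm{d}\mu_j(a)\,\mathrm{d}\mu_j(a')\\
&\ge\tfrac14g^{-4L}\|h\|^2 .
\end{align*}
So $T_j\preceq1-\kappa$ on functions with mean zero, with $\kappa=g^{-4L}/4$.

If $\mu_j$ is uniform, then $G_j$ is diagonal in the Fourier basis, with eigenvalues given by the $L$-fold convolution $q_L$ of $q$. By Eq.~\eqref{eq:overlap}, $q_L$ has mean zero and variance $\sigma^2=L(g^2-1)/2$. The operator $T_j$ is also diagonal, with eigenvalues $t_\omega=\sum_m\sqrt{q_L(m)q_L(m-\omega)}$. Factoring a difference of squares and using Cauchy--Schwarz,
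\[
\omega^2=\Big(\sum_m(m-\tfrac\omega2)\big(q_L(m-\omega)-q_L(m)\big)\Big)^2\le2(1-t_\omega)(4\sigma^2+\omega^2).
\]
For $\omega\neq0$ this gives $1-t_\omega\ge1/(8\sigma^2+2)\ge1/(4Lg^2)$, so we may take $\kappa=1/(4Lg^2)$.

In both cases, $h=f^{>k}$ satisfies $\langle h,Th\rangle\le(1-\kappa)^k\|h\|^2$. As $\langle f,h\rangle=\|h\|^2$, Eq.~\eqref{eq:holder} finishes the proof.
\end{proof}

\section{Proofs of Lemmas~\ref{lem:tail2} and~\ref{lem:influence} and of Theorem~\ref{thm:general}(a)}\label{app:erasure}

We use left inverses of Stinespring isometries. If $WV=\id$ for an isometry $V$, and $\|W\|\le\Lambda$, then $W(\id-VV^\dagger)W^\dagger=WW^\dagger-\id$. Hence
\begin{equation}\label{eq:left}
W^\dagger=V+W_\perp,\qquad V^\dagger W_\perp=0,\qquad\|W_\perp\|^2\le\Lambda^2-1 .
\end{equation}
Suppose that $B_1,\dots,B_s\in\cK_a$ have no common null vector. Write $B_i=(\id\otimes\bra{e_i})V_a$ and $P=\sum_iB_i^\dagger B_i\succ0$. Then $W_a=P^{-1}\sum_iB_i^\dagger\otimes\bra{e_i}$ is a left inverse of $V_a$, and
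\begin{equation}\label{eq:blind}
W_a(O\otimes\id)V_a=P^{-1}\sum_iB_i^\dagger OB_i .
\end{equation}
The right side does not depend on $a$. Here and below, $O$ may also act on the rest of the circuit, and we omit the corresponding identity factors.

\begin{proof}[Proof of Lemma~\ref{lem:tail2}]
Since $Q^2=\id$, the space $\cK\cap\cK Q$ is invariant under right multiplication by $e^{iaQ/2}$. It therefore lies in $\cK_a=\cK e^{-iaQ/2}$ for every $a$. Let $(B_i)$ be a basis of it, and take $V_a=Ve^{-iaQ/2}$. The vectors $e_i$ can be chosen to depend linearly on $B_ie^{iaQ/2}\in\cK$. So $W_a$ is continuous in $a$, and $\|W_a\|\le\Lambda$ for some $\Lambda>1$ and all $a$. Put $t=\Lambda^{-2}$.

For any operator $O$, not necessarily Hermitian, let $F=V_a^\dagger(O\otimes\id)V_a$ and $D=(O\otimes\id)V_a-V_aF$. Then $V_a^\dagger D=0$. Define a random operator
\[
\tilde O=\begin{cases}F+W_aD&\text{with probability }t\quad(\text{the gate is \emph{blind}}),\\[2pt] F-\frac t{1-t}W_aD&\text{with probability }1-t.\end{cases}
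\]
The blind value is $W_a(O\otimes\id)V_a$, which does not depend on $a$ by Eq.~\eqref{eq:blind}. Clearly $\E\tilde O=F=\cE_a^\dagger(O)$. By Eq.~\eqref{eq:left}, $W_aD=W_\perp^\dagger D$ and $\|W_\perp\|^2\le(1-t)/t$. Therefore
\[
\E\,\tilde O^\dagger\tilde O=F^\dagger F+\tfrac t{1-t}(W_aD)^\dagger W_aD\preceq F^\dagger F+D^\dagger D=\cE_a^\dagger(O^\dagger O).
\]

Propagate the final observable backwards through the circuit. At each upload use this random map, with an independent coin. At every other step use the adjoint channel, which satisfies the same inequality by the Schwarz inequality for unital completely positive maps. Finally take the expectation value in the initial state. This gives a random complex function $\tilde f$ with $\E\tilde f(x)=f(x)$ and $\E|\tilde f(x)|^2\le1$ for every $x$.

If all uploads of feature $j$ are blind, then $\tilde f$ does not depend on $x_j$. These events are independent over $j$, and each has probability at least $t^L$. So $\tilde f_S$ vanishes outside an event of probability at most $(1-t^L)^{|S|}$. Cauchy--Schwarz gives $\|f_S\|^2\le(1-t^L)^{|S|}\,\E\|\tilde f_S\|^2$. Summing over $|S|>k$ proves the lemma.
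\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:influence}]
For each pair $a\ne a'$ we choose left inverses $W_{aa'}$ of $V_a$ and $W_{a'a}$ of $V_{a'}$, and we put $\Gamma_{aa'}(O)=W_{aa'}(O\otimes\id)V_a$. If the pair satisfies (ii), use Eq.~\eqref{eq:blind} with a basis of $\cK_a\cap\cK_{a'}$. Then $\Gamma_{a'a}=\Gamma_{aa'}$. Otherwise (i) gives an operator $Y$ with $V_a^\dagger(\id\otimes Y)V_{a'}=\id$. In that case take $W_{a'a}=V_a^\dagger(\id\otimes Y)$ and $W_{aa'}=V_{a'}^\dagger(\id\otimes Y^\dagger)$. Then $\Gamma_{a'a}(O)=\Gamma_{aa'}(O^\dagger)^\dagger$. Let $\Lambda>1$ bound the norms of these finitely many left inverses.

For $a'\ne x_j$, let $f^{j,a'}(x)$ be the value of the circuit in the Heisenberg picture when every upload of feature $j$ is replaced by $\Gamma_{x_ja'}$. Let $x'$ be $x$ with $x_j$ changed to $a'$. All other maps in the circuit commute with taking adjoints. So $f^{j,a'}(x)$ and $f^{j,x_j}(x')$ are equal or complex conjugate, and they have the same real part. With $v_j(x)=\max_{a'}|f^{j,a'}(x)-f(x)|^2$, this gives
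\begin{equation}\label{eq:chord}
(f(x)-f(x'))^2\le2v_j(x)+2v_j(x').
\end{equation}

We claim that $\sum_jv_j(x)\le\Lambda^{2L}$ for every $x$. Fix $x$ and a maximizing $a'$ for each $j$. Purify the initial state and dilate every channel, so that $f(x)=\bra\Psi O\ket\Psi$. Let $\Psi^j$ be obtained by replacing $V_{x_j}$ with $W_{x_ja'}^\dagger$ at all uploads of feature $j$. Then $f^{j,a'}(x)=\bra{\Psi^j}O\ket\Psi$. Telescope $\Psi^j-\Psi=\sum_i\Psi^{j,i}$, where $\Psi^{j,i}$ has $W^\dagger$ at the first $i-1$ uploads of feature $j$, has $W_\perp$ at the $i$th, and is unmodified afterwards.

All the vectors $\Psi^{j,i}$ are mutually orthogonal. Indeed, in the inner product of two of them, the isometries after the later $W_\perp$ cancel and leave a factor $V^\dagger W_\perp=0$. So the vectors $\Psi^j-\Psi$ are mutually orthogonal, with squared norms at most $\sum_{i\le L}\Lambda^{2(i-1)}(\Lambda^2-1)\le\Lambda^{2L}$. Bessel's inequality for the vector $O\Psi$ proves the claim.

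Finally, draw $x'$ from $x\sim\mu$ by resampling $x_j$ given $x_{-j}$. Then $x'\sim\mu$, and Eq.~\eqref{eq:chord} gives $\E\Var(f|x_{-j})=\frac12\E(f(x)-f(x'))^2\le2\E v_j$. Sum over $j$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}(a)]
Put $I=2\Lambda^{2L}$. For independent features, the sum in Lemma~\ref{lem:influence} equals $\sum_S|S|\,\|f_S\|^2$. Hence $\|f^{>k}\|^2\le I/k\le\eta^2$, and Lemma~\ref{lem:rff} applies.

For weakly dependent features, write $s_j=\cos x_j\in\{\pm1\}$. Let $T_t$ be the operator which selects each feature independently with probability $t$ and averages over the selected features given the others. It is an average of orthogonal projections. We use the exponential decay theorem of Ref.~\cite{CGMV}: under the pinned Poincar\'e condition with constant $\alpha$, there is $c_\alpha>0$ such that
\[
\langle h,T_th\rangle\le(1-t)^{c_\alpha m^\alpha}\|h\|^2
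\]
for all $t\in(0,1)$, all $m\geq1$, and all $h$ orthogonal to the polynomials in $s$ of degree less than $m$.

Let $u$ be the projection of $f$ onto these polynomials, and let $h=f-u$. The Poincar\'e condition and Lemma~\ref{lem:influence} give $\langle f,(\id-T_t)f\rangle\le tI/\alpha$. By Cauchy--Schwarz,
\[
\|h\|^2=\langle h,T_tf\rangle+\langle h,(\id-T_t)f\rangle\le\|h\|\Big((1-t)^{c_\alpha m^\alpha/2}+\sqrt{tI/\alpha}\Big).
\]
With $t=\alpha\eta^2/(4I)$, we get $\|h\|\le\eta$ for an $m$ which does not depend on $d$.

It remains to bound $u$, which we take to be multilinear. Given the features outside a set $S$, each configuration on $S$ has probability at least $\beta^{|S|}$. The derivative $\partial_Su$ is a signed uniform average of $u$ over these configurations, so $\|\partial_Su\|\le\beta^{-|S|/2}\|u\|\le\beta^{-|S|/2}$. Taylor's formula gives $|u(s')|\le\sum_{|S|<m}2^{|S|}|\partial_Su(s)|$ for all $s,s'\in\{\pm1\}^d$. Averaging over $s\sim\mu$ yields $|u|\le(3d)^m\beta^{-m/2}$. Thus $u$ is $k$-simple for $k=\lceil m(1+\log(1/\beta))\rceil$, and Lemma~\ref{lem:rff} applies.
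\end{proof}

\section{Proof of Theorem~\ref{thm:hard}}\label{app:hard}

Constants in this appendix depend only on $\cE_0$ and $\cE_1$.

\begin{lemma}[A heralded phase gate from two uploads]\label{lem:phase}
Suppose that $\cE_0,\cE_1$ are not confusable. There is $c_1\in(0,1)$ such that the following holds for all $\tau\in(0,1)$ and all real $\theta_0,\dots,\theta_{D-1}$ with $|\theta_\ell|\le c_1\tau^2$. There is a circuit with two uses of $\cE_a$ which acts on a $D$-dimensional pointer and reports success or failure. On success it applies exactly $\sum_\ell e^{ia\theta_\ell}\ket\ell\bra\ell$. On failure it leaves the pointer untouched. The failure probability is $O(\tau^2)$ and does not depend on the state of the pointer.
\end{lemma}

\begin{proof}
Identify operators with bipartite vectors, using the Hilbert--Schmidt inner product. Applying $\cE_a$ to one half of the vector $A$ then gives a state supported on $\cK_aA$.

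\emph{First upload.} Let $\cC=\cK_0\cap\cK_1$, and let $\Pi$ project onto the common null space of $\cC$. Since (ii) fails, $\Pi\ne0$. Apply $\cE_a$ to the normalized vector $A=\Pi+\tau(\id-\Pi)$. Note that $\cC=\cC A\subseteq\cK_aA$. Measure the projector onto $\cC$, and report failure if the state is found there. For each Kraus operator $K$, the operator $K\Pi$ is orthogonal to $\cC$. So the failure probability is at most $\tau^2\Tr(\id-\Pi)/\Tr\Pi$. On success, the state is supported on $\cT_a=\cK_aA\cap\cC^\perp$.

In finite dimensions there is $c_0\in(0,1]$ with $\dist(K,\cK_1)\ge c_0\dist(K,\cC)$ for all $K\in\cK_0$. The singular values of $A$ lie in $[\tau,1]$. Hence every unit vector $u\in\cT_0$ satisfies
\[
\dist(u,\cT_1)\ge\tau\dist(uA^{-1},\cK_1)\ge c_0\tau\dist(uA^{-1},\cC)\ge c_0\tau\dist(u,\cC)=c_0\tau .
\]
Put $p=c_0^2\tau^2/2$. The orthogonal projection from $\cT_1$ to $\cT_0$ has norm at most $\sqrt{1-2p}\le1-p$, so it equals $(1-p)B$ for a contraction $B$. Define isometries $J_0u=(u,0)$ on $\cT_0$ and $J_1u'=(Bu',\sqrt{\id-B^\dagger B}\,u')$ on $\cT_1$. Then
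\begin{equation}\label{eq:J}
\langle u,u'\rangle=(1-p)\langle J_0u,J_1u'\rangle\qquad(u\in\cT_0,\ u'\in\cT_1).
\end{equation}

\emph{Second upload.} Since (i) fails, there is an operator $Y$ with $\Tr Y>0$ and $\Tr(K^\dagger K'Y)=0$ for all $K\in\cK_0$ and $K'\in\cK_1$. Let $\psi_0$ and $\psi_1$ be the normalized vectors $\id$ and $Y$. Then $c=\langle\psi_0|\psi_1\rangle>0$. The outputs of $\cE_0$ on $\psi_0$ and of $\cE_1$ on $\psi_1$ have the orthogonal supports $\cK_0$ and $\cK_1Y$. So a circuit which holds $\psi_a$ can learn $a$ with one upload.

Set $c_1=cc_0^2/2$, so that $|\theta_\ell|\le pc$. Every point of the closed unit disc is the average of two phases. We can therefore choose $\zeta_\ell,\zeta'_\ell$ with
\[
(1-p)e^{i\theta_\ell}+\tfrac{pc}2\big(e^{i\zeta_\ell}+e^{i\zeta'_\ell}\big)=1-p .
\]
Using a three-level flag, define the unit vectors
\[
\chi_{a,\ell}=\sqrt{1-p}\;e^{ia\theta_\ell}\ket0\otimes\psi_0+\sqrt{p/2}\,\big(e^{ia\zeta_\ell}\ket1+e^{ia\zeta'_\ell}\ket2\big)\otimes\psi_a .
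\]
They satisfy $\langle\chi_{0,\ell}|\chi_{1,\ell}\rangle=1-p$. By Eq.~\eqref{eq:J}, the assignment
\[
u\otimes\ket\ell\ \mapsto\ J_au\otimes\ket\ell\otimes\chi_{a,\ell}\qquad(u\in\cT_a,\ a=0,1)
\]
preserves inner products. It thus extends to a single isometry, which does not depend on $a$.

After a successful first upload, apply this isometry, discard the first register, and measure the flag. On outcome $0$, the pointer has received the desired gate, and the second upload is not needed. On outcome $1$ or $2$, the pointer has received the phases $e^{ia\zeta_\ell}$ or $e^{ia\zeta'_\ell}$, and the last register holds $\psi_a$, unentangled with the pointer. Use the second upload to learn $a$, and correct the phases.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
We may assume that $r\ge3$. Consider one block of $m=r^{20}$ features. Let $s_j=2x_j-1$ and $\Sigma=\sum_js_j$. Set
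\[
\tau=r^{-3},\qquad\vartheta=\frac{\pi}{2m},\qquad D=\Big\lfloor\frac{c_1\tau^2}{2\vartheta}\Big\rfloor+1,\qquad w=r^8 .
\]
Start the pointer in the uniform superposition. Apply Lemma~\ref{lem:phase} to each feature with $\theta_\ell=2\vartheta\ell$, and apply the phases $e^{-i\vartheta\ell}$ after each success. Level $\ell$ acquires the phase $e^{i\vartheta\ell\Sigma'}$, where $\Sigma'$ is the sum of $s_j$ over the successes.

The difference $\Sigma-\Sigma'$ is a sum of $m$ independent terms, each of variance $O(\tau^2)$. Its mean is a fixed number, for which we compensate by a further phase gate. The pointer is then in the state $D^{-1/2}\sum_\ell e^{i\ell\vartheta(\Sigma-\xi)}\ket\ell$, with $\E\xi^2=O(\tau^2m)$.

Perform the canonical phase measurement, and output the sign of the sine of the outcome. The measurement error $\Delta\in[-\pi,\pi]$ has density $\sin^2(D\Delta/2)/(2\pi D\sin^2(\Delta/2))\le\pi/(2D\Delta^2)$. Therefore
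\[
\Pr(|\Delta|>\vartheta w)\le\frac{\pi}{D\vartheta w},\qquad\Pr(|\xi|>w)=O\Big(\frac{\tau^2m}{w^2}\Big),\qquad\Pr(|\Sigma|\le2w)=O\Big(\frac w{\sqrt m}\Big).
\]
As $D\vartheta\ge c_1\tau^2/2$, each of these is $O(r^{-2})$. Outside these events, the outcome is $\vartheta(\Sigma+e)$ modulo $2\pi$, with $|e|\le2w<|\Sigma|$. This number has the sign of $\Sigma$ and absolute value less than $\pi$, so the output is correct. A union bound over the $r$ blocks gives error $O(1/r)$. Every operation, including the final two-outcome measurement, acts on dimension $\mathrm{poly}(d)$. Hence the circuit has polynomial size.

For $S\subseteq[r]$, take the label $y=\prod_{i\in S}z_i(x)$. Measuring this parity on the output of the circuit gives a model in $\cF_2$ with risk $O(1/r)$. The $2^r$ label functions are orthonormal. So their squared projections onto any space of dimension $M$ sum to at most $M$. Averaging over $S$ and over the feature map proves the last claim.
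\end{proof}

\section{Proofs of Propositions~\ref{prop:qubit} and~\ref{prop:exponent}}\label{app:rest}

\begin{proof}[Proof of Proposition~\ref{prop:qubit}]
Let $\mathcal{S}=\spn\{K^\dagger K':K,K'\in\cK\}$. This space contains $\id$ and is closed under adjoints. If $0\ne B\in\cK\cap\cK Z$, then one of the operators $B(\id\pm Z)\in\cK$ is nonzero. It follows that $\ket0\bra0$ or $\ket1\bra1$ lies in $\mathcal{S}$. Thus (ii) implies (i), and $\cN$ obscures $Z$ exactly when $Z\in\mathcal{S}$.

If a basis $e_1,e_2$ has orthogonal outputs, then $\bra{e_1}K^\dagger K'\ket{e_2}=0$ for all $K,K'\in\cK$. Unless it is the eigenbasis of $Z$, this implies $Z\notin\mathcal{S}$.

Conversely, let $Z\notin\mathcal{S}$. Then there is an orthonormal basis $u,u'$ such that $Y=\ket u\bra u-\ket{u'}\bra{u'}$ is orthogonal to $\mathcal{S}$ and $\Tr(YZ)\neq0$. The orthogonality says that $Vu$ and $Vu'$ have the same marginal on the environment. Hence $Vu'=(U\otimes\id)Vu$ for a unitary $U$ on the output qubit. As $Vu\perp Vu'$, its eigenvalues $z_1,z_2$ are distinct. The vectors $V(u'-z_iu)=((U-z_i)\otimes\id)Vu$ have outputs in orthogonal eigenspaces of $U$. So the vectors $(u'-z_iu)/\sqrt2$ form an orthonormal basis with orthogonal outputs. The operator $Y$ has zero diagonal in this basis, which is therefore not the eigenbasis of $Z$.
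\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:exponent}]
Since the gate is not constant, some input state and some $\pm1$-valued measurement give a mean which depends on $a$. By rotating the input, we can make this mean $b_0+b\cos(a-\theta)$ for any chosen $\theta$, where $0<b\le1$. Choose $\theta$ uniformly and multiply the outcome by $e^{i\theta}$. The result $\xi$ has modulus one and mean $\frac b2e^{ia}$, and the law of $e^{-ia}\xi$ does not depend on $a$.

Let $\bar\xi$ be the average of $L$ independent copies, and let $u=\bar\xi/|\bar\xi|$. Then $|u-e^{ia}|\le(4/b)|\bar\xi-\E\bar\xi|$. Hence $\E u=\varrho e^{ia}$, where $\varrho$ does not depend on $a$ and $\operatorname{Re}\varrho\ge1-8/(b^2L)$. If $L<16/b^2$, use $u=\xi$ instead. After multiplying $u$ by a fixed phase, we have $\varrho\ge e^{-1/(2cL)}$ in both cases, for some $c=c(b)>0$.

For $|S|=k$, compute such a $u_j$ for each $j\in S$ and output $\operatorname{Re}\prod_{j\in S}u_j$. This shows that $\varrho^k\cos(\sum_{j\in S}x_j)$ belongs to $\cF_L$. These $\binom dk$ functions are orthogonal, and each has squared norm $\varrho^{2k}/2\ge2\epsilon$. Use them as labels. A space of dimension $M<\frac12\binom dk$ captures less than half of their total squared norm. So the expected risk exceeds $\epsilon$ for one of these problems, while $\inf_{\cF_L}R=0$.
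\end{proof}

\end{document}
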